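# The limits of overlap bounds in Rényi information exclusion relations

Claude

*Autonomous unpublished manuscript*

## Abstract

The constants in the Rényi information exclusion relations of McKinlay and Tomamichel, and of McKinlay's thesis, depend on the two measured bases only through their overlaps $|\langle x|z\rangle|^2$. We determine how close any such constant can come to the optimal one, in the worst case over pairs of orthonormal bases in dimension $d$.

We use the doubly minimised sandwiched Rényi mutual information, at fixed orders satisfying the usual chain-rule or duality condition. Let $\mu$ be the largest of $1$ and the orders of the two mutual informations. The least possible worst-case excess is $(\log d)/(2\mu-1)$, up to $O(1)$ if $\mu>1$ and $O(\log\log d)$ if $\mu=1$. It is achieved by a new order-dependent constant. For the Coles–Piani constant the excess is $(\log d)/\min\{\mu,2\}+O(\log\log d)$.

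The lower bound comes from two explicit pairs of bases with identical overlaps. When $d$ is a large power of two, they can be chosen so that their optimal von Neumann uncertainty constants are $O(\log\log d)$ and $\log d-O(1)$, with or without quantum memory.

## Introduction

This paper determines how far the Rényi information exclusion relations for two bases can be improved, in the worst case, by constants computed from the overlaps. The answer consists of a new family of relations and an example showing that no constant of this kind does essentially better.

Let a $d$-dimensional system $A$ be measured in one of two orthonormal bases, with outcomes $X$ and $Z$ and overlaps $c_{xz}=|\langle x|z\rangle|^2$. Hall [3] deduced from the Maassen–Uffink relation [4] that a classical memory $B$ obeys
$$I(X:B)+I(Z:B)\le r_{\rm H}=\log\big(d^2\max_{x,z}c_{xz}\big).$$
By the work of Berta et al. [5], the same holds for a quantum memory once $H(A|B)$ is subtracted on the right. Proving a conjecture of Grudka et al. [6], Coles and Piani [7] lowered the constant to
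$$r_{\rm CP}=\log d+\log\min\Big\{\sum_x\max_zc_{xz},\ \sum_z\max_xc_{xz}\Big\}.$$

McKinlay and Tomamichel [2] introduced Rényi versions of these relations. McKinlay's thesis [1] develops them in the form
$$I^\downarrow_\beta(X:B)+I^\downarrow_\gamma(Z:B)\le r-H^\uparrow_\alpha(A|B).$$
Write $\alpha'=\alpha/(\alpha-1)$. Within suitable ranges, the thesis obtains $r=r_{\rm H}$ when $\alpha'=\beta'+\gamma'$ (Theorem 4.5), and the Coles–Piani constants when $\alpha'=\beta'+\gamma'-1$ (Theorem 4.7). It remarks that these constants, unlike its uncertainty bounds, do not depend on the orders. We ask whether they should, and how much of the optimal constant the overlaps determine at each order.

We treat the orders with $\alpha'=\beta'+\gamma'$, together with a tripartite version that allows larger orders (Definition 1.3). Let $J_\delta$ be the doubly minimised Rényi mutual information of the distribution $c_{xz}/d$. If the larger of the two mutual information orders is $\mu\ge1$, we show that the optimal constant $E$ satisfies
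$$\log d+J_\mu\ \le\ E\ \le\ \log d+J_\mu+\frac{\log d-J_\mu}{2\mu-1}.$$
At $\mu=\infty$ this determines $E$ for every pair of bases. For $1<\mu<\infty$ we construct two pairs of bases with *the same overlap matrix* that lie at opposite ends of this interval, up to $O(1)$. The worst-case excess of a constant over $E$, to leading order and in units of $\log d$, is then as follows.

| $\mu$ | $1$ | $3/2$ | $2$ | $\infty$ | general |
|---|---|---|---|---|---|
| $r_{\rm CP}$ | $1$ | $2/3$ | $1/2$ | $1/2$ | $1/\min\{\mu,2\}$ |
| best function of the overlaps | $1$ | $1/2$ | $1/3$ | $0$ | $1/(2\mu-1)$ |

The constant $E$ always lies between $\log d$ and $2\log d$. The first column therefore says that, in the von Neumann case, the phases of $\langle x|z\rangle$ alone can move $E$ across almost its whole range.

Section 1 collects definitions and earlier work, and Section 2 sets up the interpolation. Section 3 proves the new relations. Section 4 gives the example and the lower bounds, and Section 5 discusses their scope.

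## Notation and nomenclature

All spaces are finite-dimensional and logarithms are to base 2.

| Symbol | Meaning |
|---|---|
| $L$ | $\log d$ |
| $U$ | The unitary matrix $U_{xz}=\langle x\vert z\rangle$ describing the pair of bases |
| $\alpha'$, $\hat\alpha$ | $\alpha/(\alpha-1)$ and $\alpha/(2\alpha-1)$, so that $\hat\alpha'=-\alpha'$ |
| $\Vert K\Vert_p$ | The Schatten $p$-norm |
| $\vert K\vert_{\max}$ | The largest modulus of an entry of $K$ |
| $\bigoplus_zY_z$, $\mathrm{col}(Y_z)$ | The block-diagonal and block-column matrices with blocks $Y_z$ |
| $u,v$ | Probability vectors, identified with diagonal states on $X$ and $Z$ |
| $\mathsf F_n$ | The unitary $n\times n$ Fourier matrix |

## 1 Background and current literature

### 1.1 Rényi divergence and related quantities

For a state $\rho=GG^\dagger$, a positive definite $\sigma$ and $\alpha\in[\frac12,\infty]\setminus\{1\}$, the sandwiched divergence [13, 14] is
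$$D_\alpha(\rho\|\sigma)=2\alpha'\log\big\|\sigma^{-\frac1{2\alpha'}}G\big\|_{2\alpha}.\tag{1.1}$$
It extends by limits to $\alpha=1$ and to singular $\sigma$. It obeys data processing, is non-decreasing and left-continuous in $\alpha$, and is non-increasing and lower semicontinuous in $\sigma$ [13, 15, 16]. With all optimisations over states, put
$$H_\alpha(\rho_{AB}\|\tau_B)=-D_\alpha(\rho_{AB}\|\mathbb 1\otimes\tau_B),\qquad H^\uparrow_\alpha(A|B)=\sup_{\tau_B}H_\alpha(\rho_{AB}\|\tau_B),$$
$$I_\alpha(\rho_{AB}\|\tau_A)=\inf_{\sigma_B}D_\alpha(\rho_{AB}\|\tau_A\otimes\sigma_B),\qquad I^\downarrow_\alpha(A:B)=\inf_{\tau_A}I_\alpha(\rho_{AB}\|\tau_A).$$
The optimisations may be restricted to positive definite states, and to diagonal states on classical systems. The quantity $I_\alpha(\rho_{AB}\|\tau_A)$ is left-continuous in $\alpha$, being the minimum over a compact set of an increasing family of lower semicontinuous functions.

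We use the following two known results.

**Proposition 1.1** (duality [17]). *For pure $\rho_{ABC}$, positive definite $\tau_A$ and $1<\mu<\infty$,*
$$I_\mu(\rho_{AB}\|\tau_A)=-I_{\hat\mu}(\rho_{AC}\|\tau_A^{-1}).$$

**Theorem 1.2** (three-line theorem [16], [1, Section 2.3]). *Let $F$ be a bounded continuous function from the strip $0\le\Re w\le1$ to rectangular matrices, holomorphic in the interior. Let $p_0,p_1\in[1,\infty]$, $s\in[0,1]$ and $\frac1p=\frac{1-s}{p_0}+\frac s{p_1}$. Then*
$$\|F(s)\|_p\le\sup_t\|F(it)\|_{p_0}^{1-s}\ \sup_t\|F(1+it)\|_{p_1}^s .$$

### 1.2 Optimal constants

Call $(\alpha,\beta,\gamma)$ *admissible* if it equals $(1,1,1)$, or if all three orders lie in $[\frac12,\infty]\setminus\{1\}$ and
$$\alpha'=\beta'+\gamma',\qquad \frac1\beta+\frac1\gamma\ge2,\qquad\beta\ge\gamma.$$
The last condition costs nothing, since the bases can be exchanged. Apart from $(1,1,1)$ there are two cases: either $\alpha,\beta,\gamma<1$, or $\gamma<1<\beta\le2$ and $\alpha>1$.

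**Definition 1.3.** An *exclusion constant* is one of the functions
$$R_{\beta,\gamma}(U)=\sup_{\rho_{AB}}\Big[I^\downarrow_\beta(X:B)+I^\downarrow_\gamma(Z:B)+H^\uparrow_\alpha(A|B)\Big],\qquad(\alpha,\beta,\gamma)\text{ admissible},$$
$$T_\beta(U)=\sup_{\rho_{ABC}}\Big[I^\downarrow_\beta(X:B)+I^\downarrow_{\hat\beta}(Z:C)\Big],\qquad\beta\in[1,\infty].$$
The suprema include the choice of $B$ and $C$. In both cases the *leading order* is $\mu=\max\{1,\beta\}$.

We write $E$ for any exclusion constant. The optimal constant in the uncertainty relation of [5] is
$$q(U)=\inf_{\rho_{AB}}\big[H(X|B)+H(Z|B)-H(A|B)\big].$$

### 1.3 Improvements and extensions

The constants of [2–7] and the exclusion constants of [1] are functions of the overlap matrix. So are those of Rotundo and Schwonnek [10], who treat weighted uncertainty relations without memory.

Some other bounds can depend on the phases. Majorisation relations [9] use norms of submatrices of $U$, and Xiao, Jing and Li-Jost [8] applied majorisation to von Neumann exclusion relations. Riccardi and Maccone [11] obtain uncertainty relations without memory from $p\to q$ norms of $U$. Noncommutative $L_p$ methods were applied to uncertainty relations with memory by Gao, Junge and LaRacuente [12]. We know of no earlier determination of how much is lost by discarding the phases.

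## 2 Interpolation framework

### 2.1 A family of matrix norms

The interpolation in [1] varies the powers of states. We also vary the matrix $U$, following Stein's method of analytic families [20].

For a $d\times d$ matrix $K$, $\theta\in[0,1]$ and $p=2/(1-\theta)$, let $\nu_\theta(K)$ be the least constant such that
$$\Big\|\bigoplus_x\sigma^{-\theta/2}\sum_zK_{xz}\,\sigma_z^{\theta/2}Y_z\Big\|_p\le\nu_\theta(K)\,\|\mathrm{col}(Y_z)\|_p,\qquad\sigma=\sum_z\sigma_z.\tag{2.1}$$
Here $B$ and $C$ are arbitrary, the $\sigma_z$ are positive definite operators on $B$, and the $Y_z$ are operators from $C$ to $B$. The function $\nu_\theta$ is homogeneous and subadditive. It is unchanged when $K$ is multiplied on either side by a diagonal unitary.

At the endpoints,
$$\nu_0(K)\le\|K\|_\infty,\qquad\nu_1(K)\le|K|_{\max}.\tag{2.2}$$
The first bound holds because at $\theta=0$ the map is $K\otimes\mathrm{id}$ on a Hilbert space. For the second, block $x$ equals $G_x\,\mathrm{col}(Y_z)$, where $G_x$ is the block row with entries $K_{xz}\sigma^{-1/2}\sigma_z^{1/2}$, and
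$$G_xG_x^\dagger=\sigma^{-1/2}\Big(\sum_z|K_{xz}|^2\sigma_z\Big)\sigma^{-1/2}\le|K|_{\max}^2\mathbb 1.$$
This is the operator inequality behind the overlap bounds of [7] and [1].

**Lemma 2.1.** *Let $K(w)$ be bounded and continuous on the strip and holomorphic in its interior. For $\eta\in(0,1]$ and $s\in(0,1)$,*
$$\nu_{s\eta}(K(s))\le\sup_t\nu_0(K(it))^{1-s}\ \sup_t\nu_\eta(K(1+it))^s.$$

*Proof.* Put $p=2/(1-s\eta)$. Fix $\sigma_z$ and $Y=\mathrm{col}(Y_z)$ with $\|Y\|_p=1$. Take a singular value decomposition $Y=V\Lambda V'$ with $\Lambda$ positive definite, and set
$$Y(w)=V\Lambda^{p(1-\eta w)/2}V'.$$
Then $Y(s)=Y$ and $\|Y(it)\|_2=\|Y(1+it)\|_{2/(1-\eta)}=1$. Apply Theorem 1.2, with $p_0=2$ and $p_1=2/(1-\eta)$, to
$$F(w)=\bigoplus_x\sigma^{-\eta w/2}\sum_zK_{xz}(w)\,\sigma_z^{\eta w/2}Y_z(w).$$
Imaginary powers of $\sigma$ and $\sigma_z$ multiply the output and the input by block-diagonal unitaries. The boundary norms of $F$ are therefore at most $\nu_0(K(it))$ and $\nu_\eta(K(1+it))$. ∎

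For strictly positive probability vectors $u,v$ and $\theta\in(0,1]$, define
$$U^{(\theta)}_{xz}=U_{xz}(u_xv_z)^{-\theta/2},\qquad\Phi_\theta(u,v)=\frac2\theta\log\nu_\theta\big(U^{(\theta)}\big).$$

**Lemma 2.2.**

(a) *$\nu_\theta(K)\le\|K\|_\infty^{1-\theta}\,|K|_{\max}^\theta$ for $\theta\in[0,1]$.*

(b) *$\nu_\theta(K)\le\|\Gamma\|_\infty^{1-\theta}$ for $\theta\in(0,1)$, where $\Gamma_{xz}=|K_{xz}|^{1/(1-\theta)}$.*

(c) *$\Phi_\theta(u,v)$ is non-decreasing in $\theta$.*

*Proof.* We use Lemma 2.1 and (2.2). For (a), take $\eta=1$ and $K(w)=K$.

For (b), take $\eta=1$ and
$$K_{xz}(w)=\frac{K_{xz}}{|K_{xz}|}\,|K_{xz}|^{(1-w)/(1-\theta)},$$
leaving zero entries equal to zero. Then $K(\theta)=K$ and $|K(1+it)|_{\max}\le1$. The entries of $K(it)$ have moduli $\Gamma_{xz}$, so $\|K(it)\|_\infty\le\|\Gamma\|_\infty$.

For (c), take $K(w)=U^{(\eta w)}$. This is unitary for imaginary $w$, so $\nu_{s\eta}(U^{(s\eta)})\le\nu_\eta(U^{(\eta)})^s$. ∎

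### 2.2 Exclusion constants in terms of the norms

Write a pure state on $ABC$ as $\sum_{z,i,j}(N_z)_{ij}|z\rangle|i\rangle|j\rangle$ and put $M_x=\sum_zU_{xz}N_z$. With $N=\mathrm{col}(N_z)$,
$$\rho_{AB}=NN^\dagger,\quad\rho_{XB}=\bigoplus_xM_xM_x^\dagger,\quad\rho_{ZB}=\bigoplus_zN_zN_z^\dagger,\quad\rho_{ZC}=\bigoplus_z(N_z^\dagger N_z)^\top.$$

**Proposition 2.3.** *Let $\mu\in[1,\infty]$, and let $\eta\in(0,1]$ satisfy $\eta\ge1-1/\mu$. For every $\rho_{ABC}$ and all strictly positive $u,v$,*
$$I_\mu(\rho_{XB}\|u)+I_{\hat\mu}(\rho_{ZC}\|v)\le\Phi_\eta(u,v).$$
*In particular $T_\mu(U)\le\Phi_\eta(u,v)$.*

*Proof.* By data processing we may add a purifying system to $C$. First let $1<\mu<\infty$ and $\theta=1/\mu'$, so that $2\mu=2/(1-\theta)$.

Apply the isometry $|z\rangle\mapsto|z\rangle_Z|z\rangle_{Z'}$. Proposition 1.1 gives
$$-I_{\hat\mu}(\rho_{ZC}\|v)=\inf_{\sigma_{Z'B}}D_\mu(\rho_{ZZ'B}\|v^{-1}\otimes\sigma_{Z'B}).$$
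Averaging over $W_Z\otimes\overline W_{Z'}$, with $W$ a diagonal unitary, fixes $\rho_{ZZ'B}$ and $v^{-1}$ and dephases $\sigma_{Z'B}$. So we may restrict to $\sigma_{Z'B}=\bigoplus_z\sigma_z$ with every $\sigma_z$ positive definite. By (1.1),
$$-I_{\hat\mu}(\rho_{ZC}\|v)=\inf_{(\sigma_z)}\frac2\theta\log\|\mathrm{col}(Y_z)\|_{2\mu},\qquad Y_z=v_z^{\theta/2}\sigma_z^{-\theta/2}N_z.$$

The operator $\sigma=\sum_z\sigma_z$ is a state, and
$$(u_x\sigma)^{-\theta/2}M_x=\sigma^{-\theta/2}\sum_zU^{(\theta)}_{xz}\sigma_z^{\theta/2}Y_z.$$
Hence (1.1) and (2.1) give
$$I_\mu(\rho_{XB}\|u)\le D_\mu(\rho_{XB}\|u\otimes\sigma)\le\Phi_\theta(u,v)+\frac2\theta\log\|\mathrm{col}(Y_z)\|_{2\mu}.$$
Take the infimum over $(\sigma_z)$ and use $\Phi_\theta\le\Phi_\eta$.

For $\mu=1$, lower the first order to $1$ in the inequality just proved and let the second increase to $1$. For $\mu=\infty$, lower the second order to $\frac12$ and let the first increase to $\infty$. Both limits are justified by left-continuity. ∎

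**Proposition 2.4.** *Every exclusion constant of leading order $\mu$ satisfies $E(U)\le T_\mu(U)$.*

*Proof.* Let $E=R_{\beta,\gamma}$ and let $C$ purify $\rho_{AB}$.

*Case 1: $\alpha=\beta=\gamma=1$.* We have $H(ZB)=H(ZC)$ and $H(AB)=H(C)$. Thus $I(Z:B)+H(A|B)=I(Z:C)$.

*Case 2: $\beta>1$.* We need a weighted form of Dupuis' chain rule [18], and prove it by his method. Put $a=\alpha'$, $g=-\gamma'$ and $b=\beta'=a+g$. For positive definite states $\tau$ on $B$, $\omega$ on $C$ and $v$ on $Z$, let
$$F(w)=\bigoplus_z(v_z\tau)^{\frac w{2g}}\,\tau^{-\frac{1-w}{2a}}N_z\,\omega^{\frac{1-w}{2a}}.$$
Use Theorem 1.2 with $p_0=2$, $p_1=2\gamma$ and $s=g/b$, so that $p=2\hat\beta$. By (1.1), and Hölder's inequality in the middle line,
$$\begin{aligned}
2b\log\|F(s)\|_{2\hat\beta}&=-D_{\hat\beta}(\rho_{ZC}\|v\otimes\omega^\top),\\
2a\log\|F(it)\|_2&\le2a\log\|\tau^{-\frac1{2a}}N\|_{2\alpha}=-H_\alpha(\rho_{AB}\|\tau),\\
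2g\log\|F(1+it)\|_{2\gamma}&=-D_\gamma(\rho_{ZB}\|v\otimes\tau).
\end{aligned}$$
Therefore
$$D_\gamma(\rho_{ZB}\|v\otimes\tau)+H_\alpha(\rho_{AB}\|\tau)\le D_{\hat\beta}(\rho_{ZC}\|v\otimes\omega^\top).$$
Optimising gives $I^\downarrow_\gamma(Z:B)+H^\uparrow_\alpha(A|B)\le I^\downarrow_{\hat\beta}(Z:C)$.

*Case 3: $\beta<1$.* We reduce to the von Neumann relation for a different state. Put $b=-\beta'$, $g=-\gamma'$ and $a=-\alpha'=b+g$. Fix a positive definite state $\tau$ on $B$ and write a singular value decomposition as
$$\tau^{\frac1{2a}}N=\lambda V\Lambda V',\qquad\mathrm{tr}\,\Lambda^{2\alpha}=1.$$
Then $H_\alpha(\rho_{AB}\|\tau)=2a\log\lambda$.

The matrix $\tilde N=V\Lambda^\alpha V'$ defines a pure state $\tilde\rho_{ABC}$, with blocks $\tilde M_x$ in the $X$ basis. Put $\omega=\tilde N^\dagger\tilde N$. Since $\alpha(1+1/a)=1$,
$$\tau^{\frac1{2a}}M_x=\lambda\tilde M_x\,\omega^{\frac1{2a}}.$$
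Let $u_x=\|\tilde M_x\|_2^2$ and $W=\tilde\rho_B^{\frac1{2b}-\frac1{2a}}\tau^{\frac1{2a}}$. Hölder's inequality gives $\|W\|_{2b}\le1$, so $\sigma=(W^\dagger W)^b$ has trace at most one. Hence
$$I^\downarrow_\beta(X:B)_\rho\le D_\beta(\rho_{XB}\|u\otimes\sigma)=-2b\log\lambda-2b\log\Big\|\bigoplus_xu_x^{\frac1{2b}}\tilde\rho_B^{\frac1{2b}-\frac1{2a}}\tilde M_x\,\omega^{\frac1{2a}}\Big\|_{2\beta}.$$
Apply Lemma A.1 with $G=\bigoplus_x\tilde M_x$, noting that $\frac1{2\beta}-\frac12=\frac1{2b}$. The last term, including its sign, is at most
$$H(X)+\Big(1-\frac ba\Big)H(B)+\frac baH(AB)-H(XB),$$
evaluated in $\tilde\rho$. That is,
$$I^\downarrow_\beta(X:B)_\rho+\frac baH_\alpha(\rho_{AB}\|\tau)\le I(X:B)_{\tilde\rho}+\frac baH(A|B)_{\tilde\rho}.$$
The same holds, with the same $\tilde\rho$, for $(Z,\gamma,g)$ in place of $(X,\beta,b)$. Adding the two and maximising over $\tau$ gives $R_{\beta,\gamma}\le R_{1,1}\le T_1$. ∎

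## 3 Order-dependent information exclusion relations

### 3.1 Main results

For $\delta\in[\frac12,\infty]$, define
$$J_\delta=\min_{u,v}D_\delta\big((c_{xz}/d)\,\big\|\,u\otimes v\big)\in[0,L].$$
This is the dependence measure of Lapidoth and Pfister [19], applied to the overlaps. For $\delta\in[1,\infty]$, define
$$r_\delta=L+J_\delta+\frac{L-J_\delta}{2\delta-1}.$$

**Theorem 3.1.** *Let $E$ be $R_{\beta,\gamma}$ or $T_\beta$, with leading order $\mu$. For every pair of orthonormal bases and every $\delta\in[1,\infty]$ with $\delta\ge\mu/2$,*
$$L+J_\beta\le E(U)\le r_\delta.$$

The choice $\delta=\infty$ identifies the best constant that works at all orders of the tripartite relation.

**Corollary 3.2.** *For every exclusion constant and every pair of orthonormal bases,*
$$E(U)\le T_\infty(U)=r_\infty=\log\min\Big\{\sum_xa_x\sum_zb_z:\ a_x,b_z>0,\ a_xb_z\ge c_{xz}\Big\}\le r_{\rm CP}.$$

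In particular, $r_{\rm CP}$ is valid for all admissible triples, without the shift of orders in [1, Theorem 4.7].

To distinguish bases with equal overlaps we also need a bound that uses the phases.

**Theorem 3.3.** *Let $U=K_1+K_2$ be any decomposition into two matrices, let $\theta\in(0,1]$, and put*
$$\Delta_\theta=-\frac2\theta\log\sum_{j=1,2}\|K_j\|_\infty^{1-\theta}\,|K_j|_{\max}^\theta.$$
*Then $q(U)\ge\Delta_\theta$. If $E$ has leading order $\mu$ and $\theta\ge1-1/\mu$, then $E(U)\le2L-\Delta_\theta$.*

### 3.2 Proofs

Our lower bounds on $E$ all use classical memories.

**Lemma 3.4.** *Let $\phi_1,\dots,\phi_m$ be pure states on $A$ whose $Z$-distributions have disjoint supports, and let*
$$\rho_{ABC}=\frac1m\sum_i\phi_i\otimes|i\rangle\langle i|\otimes|i\rangle\langle i|.$$
*If $E$ is $R_{\beta,\gamma}$ or $T_\beta$, then $E(U)\ge\log m+I^\downarrow_\beta(X:B)_\rho$. If the $X$-distributions also have disjoint supports, then $E(U)\ge2\log m$.*

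*Proof.* The outcome $Z$ determines $i$. By data processing and monotonicity in the order, the mutual information between $Z$ and either memory is at least
$$-2\log\max_{u,v}\sum_i\sqrt{u_iv_i/m}=\log m.$$
The same applies to $X$ under the extra assumption. Finally, $H^\uparrow_\alpha(A|B)\ge H_\alpha(\rho_{AB}\|\rho_B)=0$. ∎

*Proof of Theorem 3.1.* The lower bound is Lemma 3.4 applied to the $d$ vectors $|z\rangle$. For the upper bound, Propositions 2.3 and 2.4 give $E(U)\le\Phi_\eta(u,v)$ whenever $\eta\ge1-1/\mu$.

Let $1<\delta<\infty$ and
$$\Sigma=\min_{u,v}\sum_{x,z}c_{xz}^\delta(u_xv_z)^{1-\delta},\qquad\text{so that}\qquad\log\Sigma=\delta L+(\delta-1)J_\delta.$$
Every row and column of $c$ is non-zero, so the minimisers $u,v$ are strictly positive. The Lagrange conditions read
$$\sum_zc_{xz}^\delta u_x^{-\delta}v_z^{1-\delta}=\Sigma\quad\text{for all }x,\qquad\sum_xc_{xz}^\delta u_x^{1-\delta}v_z^{-\delta}=\Sigma\quad\text{for all }z.$$

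Take $\eta=1-\frac1{2\delta}$, which is allowed because $2\delta\ge\mu$. For $K=U^{(\eta)}$, the matrix in Lemma 2.2(b) is
$$\Gamma_{xz}=c_{xz}^\delta(u_xv_z)^{\frac12-\delta}.$$
The Lagrange conditions say that $\Gamma\sqrt v=\Sigma\sqrt u$ and $\Gamma^\top\sqrt u=\Sigma\sqrt v$. So the non-negative matrix $\Gamma^\top\Gamma$ has a strictly positive eigenvector with eigenvalue $\Sigma^2$. By Perron–Frobenius, $\|\Gamma\|_\infty=\Sigma$. Hence
$$\Phi_\eta(u,v)\le\frac{2(1-\eta)}\eta\log\Sigma=\frac{2\delta L+2(\delta-1)J_\delta}{2\delta-1}=r_\delta.$$

For $\delta=\infty$, (2.2) gives
$$\Phi_1(u,v)\le\log\max_{x,z}\frac{c_{xz}}{u_xv_z},$$
and the minimum of the right side is $L+J_\infty=r_\infty$. The case $\delta=1$ follows from $r_\infty\le2L=r_1$. ∎

*Proof of Corollary 3.2.* At $\beta=\delta=\infty$ the two bounds of Theorem 3.1 coincide. The formula for $r_\infty$ follows by normalising $a$ and $b$. The choice $a_x=\max_zc_{xz}$, $b_z=1$ and its mirror image give $r_\infty\le r_{\rm CP}$. ∎

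*Proof of Theorem 3.3.* For uniform $u,v$ we have $U^{(\theta)}=d^\theta U$. Subadditivity and Lemma 2.2(a) give $\Phi_\theta(u,v)\le2L-\Delta_\theta$. The bound on $E$ follows from Propositions 2.3 and 2.4.

At $\mu=1$, Proposition 2.3 now reads $H(X|B)+H(Z|C)\ge\Delta_\theta$. For pure states $H(Z|C)=H(Z|B)-H(A|B)$, which gives the bound on $q$. ∎

## 4 Limits of overlap bounds

### 4.1 Main results

**Theorem 4.1.** *Let $k\ge4$ be a power of two, let $n\ge k$ be an integer and let $d=2nk$. There are explicit $d\times d$ unitaries $U_+$ and $U_-$ with the same overlap matrix such that the following hold for every exclusion constant $E$, of leading order $\mu$.*

(a) *$E(U_+)=r_{\rm H}=2L-2\log k$.*

(b) *If $1<\mu<\infty$ and $n\ge k^{\mu'}$, then*
$$E(U_-)\le2L-(1+\mu')\log k+2\mu'.$$
*Moreover, $E(U_-)\le L+J_\mu+2\mu'$ and $E(U_+)\ge r_\mu-4$.*

(c) *If $\mu=1$, then $E(U_-)\le L+1+3L/\sqrt k$.*

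Part (b) shows that a single overlap matrix realises both bounds of Theorem 3.1, with $\delta=\mu$, up to terms independent of $d$. The same matrices separate the uncertainty constants.

**Corollary 4.2.** *Let $d$ be a sufficiently large power of two and take $\log k=\lceil2\log L\rceil$. Then*
$$q(U_+)\le4\log L+2,\qquad q(U_-)\ge L-4.$$
*Both bounds also hold for the minimum of $H(X)+H(Z)$ over states of $A$.*

An *overlap bound* for $E$ is any function $f$ of the overlap matrix such that $E(U)\le f(c)$ for all unitaries $U$. Its *excess* in dimension $d$ is $\sup_U[f(c)-E(U)]$.

**Theorem 4.3.** *Fix an exclusion constant $E$ of leading order $\mu$ and let $d\to\infty$. Implied constants may depend on $\mu$.*

(i) *Every overlap bound has excess at least $\frac L{2\mu-1}-O(1)$ if $\mu>1$, and at least $L-4\log L-O(1)$ if $\mu=1$.*

(ii) *The overlap bound $r_\mu$ has excess at most $\frac L{2\mu-1}$.*

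(iii) *The overlap bound $r_{\rm CP}$ has excess $\frac L{\min\{\mu,2\}}+O(\log L)$.*

### 4.2 Proofs

#### The construction

Let $P,Q$ be commuting normal $k\times k$ matrices with $P^\dagger P+Q^\dagger Q=\mathbb 1$. Direct multiplication shows that
$$U(P,Q)=\begin{pmatrix}\mathbb 1_n\otimes P&\mathsf F_n\otimes Q\\-\mathsf F_n^\dagger\otimes Q^\dagger&\mathbb 1_n\otimes P^\dagger\end{pmatrix}\tag{4.1}$$
is unitary. We choose $(P,Q)$ in two ways with the same moduli, once with $\|P\|_\infty=1$ and once with $\|P\|_\infty=k^{-1/2}$. The ingredients are classical: character matrices of Paley's type [21], and the standard doubling of skew Hadamard matrices.

For the first choice, index rows and columns by the field $\mathbb F_k$. Let $\chi$ be a non-trivial multiplicative character, with $\chi(0)=0$, and set
$$(P_+)_{ab}=\frac1k,\qquad(Q_+)_{ab}=\frac{\chi(a-b)}{\sqrt k}.$$
The additive characters form a common orthogonal eigenbasis. On the constant character the eigenvalues are $1$ and $0$. On every other character, $P_+$ vanishes and the eigenvalue of $Q_+$ has modulus one, because Gauss sums have modulus $\sqrt k$ [22, Theorem 5.11]. So $U_+=U(P_+,Q_+)$ is unitary.

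For the second choice, define $S_1=(0)$ and
$$S_{2m}=\begin{pmatrix}S_m&S_m+\mathbb 1\\S_m-\mathbb 1&-S_m\end{pmatrix}.$$
By induction, $S_k$ is real and antisymmetric, has off-diagonal entries $\pm1$, and satisfies $S_k^2=-(k-1)\mathbb 1$. Set
$$P_-=\frac{\mathbb 1+S_k}k,\qquad Q_-=\frac{S_k}{\sqrt k}.$$
These are commuting normal matrices with $P_-^\dagger P_-=\frac1k\mathbb 1$ and $Q_-^\dagger Q_-=\frac{k-1}k\mathbb 1$. So $U_-=U(P_-,Q_-)$ is unitary.

In both cases every entry of $P$ has modulus $1/k$, while $Q$ has zero diagonal and all other entries of modulus $k^{-1/2}$. Thus $U_+$ and $U_-$ have the same overlap matrix. Its non-zero entries are $1/k^2$ and $2/d$, and the former is the largest since $n\ge k$.

#### The constants of the two pairs

*Proof of Theorem 4.1.* (a) Divide the coordinates into $2n$ consecutive blocks of length $k$, and let $\phi_i$ be the uniform superposition of the vectors $|z\rangle$ in block $i$. The constant vector is fixed by $P_+=P_+^\dagger$ and annihilated by $Q_+$ and $Q_+^\dagger$. So $U_+$ fixes the coordinate vector of $\phi_i$, and both measurements reveal $i$. Lemma 3.4 gives
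$$E(U_+)\ge2\log(2n)=2L-2\log k=r_{\rm H}.$$
The reverse inequality follows from Corollary 3.2, as $r_{\rm CP}\le r_{\rm H}$.

(b) Write $U_-=K_1+K_2$, where $K_1$ consists of the two diagonal blocks in (4.1). Then
$$\|K_1\|_\infty=k^{-1/2},\quad|K_1|_{\max}=k^{-1},\quad\|K_2\|_\infty\le1,\quad|K_2|_{\max}=(2/d)^{1/2}.$$
Hence, in Theorem 3.3,
$$\Delta_\theta\ge-\frac2\theta\log\Big(k^{-\frac{1+\theta}2}+(2/d)^{\frac\theta2}\Big).\tag{4.2}$$
Take $\theta=1/\mu'$. The assumption $n\ge k^{\mu'}$ says that the second summand is at most the first. So $\Delta_\theta\ge(1+\mu')\log k-2\mu'$, which is the first claim.

Next note that $r_\mu=2L-\frac2{1+\mu'}(L-J_\mu)$. Theorem 3.1 gives $L+J_\mu\le E(U_-)$ and $E(U_+)\le r_\mu$. With (a) and the first claim, these yield
$$(1+\mu')\log k-2\mu'\le L-J_\mu\le(1+\mu')\log k.$$
The right inequality gives $E(U_-)\le L+J_\mu+2\mu'$. The left gives $r_\mu\le2L-2\log k+4$.

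(c) Take $\theta=2/(L-1)$, which is less than one since $d\ge32$. The second summand in (4.2) equals $\frac12$, so
$$\Delta_\theta\ge(L-1)\Big(1-\log\big(1+2/\sqrt k\big)\Big)\ge(L-1)\big(1-3/\sqrt k\big).\tag{4.3}$$
Theorem 3.3 completes the proof. ∎

*Proof of Corollary 4.2.* For large $d$ we have $n=d/(2k)\ge k$. For $U_+$, the state $\phi_1$ has $H(X)+H(Z)=2\log k\le4\log L+2$. For $U_-$, Theorem 3.3 and (4.3) give $q(U_-)\ge(L-1)(1-3/L)\ge L-4$. Finally, taking $B$ trivial shows that $q(U)\le H(X)+H(Z)$ for every state of $A$. ∎

#### The worst-case excess

*Proof of Theorem 4.3.* (i) There is nothing to prove for $\mu=\infty$. Otherwise, an overlap bound takes the same value on $U_+$ and $U_-$, so its excess is at least $E(U_+)-E(U_-)$.

Suppose first that $d$ is a power of two. If $1<\mu<\infty$, take $\log k=\lfloor(L-1)/(1+\mu')\rfloor$, so that $n\ge k^{\mu'}$. Theorem 4.1 gives
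$$E(U_+)-E(U_-)\ge(\mu'-1)\log k-2\mu'=\frac L{2\mu-1}-O(1).$$
If $\mu=1$, take $\log k=\lceil2\log L\rceil$. The difference is then at least $L-4\log L-6$.

For general $d$, carry out the construction in the dimension $d_0\in(d/4,d/2]$ that is a power of two, and take the direct sum with $\mathsf F_{d-d_0}$. The states $\phi_i$ are unaffected. The new block can be added to $K_2$ while keeping $\|K_2\|_\infty\le1$ and $|K_2|_{\max}\le(2/d_0)^{1/2}$. So the upper bound from Theorem 3.3 grows by at most $2\log(d/d_0)\le4$.

(ii) For $\mu>1$, use Theorem 3.1 with $\beta=\delta=\mu$, and $J_\mu\ge0$. For $\mu=1$, use $E\ge L$ and $r_1=2L$.

(iii) For $\mu=1$ the claim follows from (i), since $r_{\rm CP}\le2L$ and $E\ge L$. Let $\mu>1$.

*Upper bound.* For each $x$ choose $z(x)$ maximising $c_{xz}$. Put
$$s_z=\sum_{x:\,z(x)=z}c_{xz}\le1,\qquad s=\sum_zs_z,$$
so that $r_{\rm CP}\le L+\log s$. Let $h=\sum_{j=1}^d1/j$. For some $m$, the $m$-th largest value $t$ among the $s_z$ satisfies $mt\ge s/h$, since otherwise the $s_z$ would sum to less than $s$.

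Apply Lemma 3.4 to the $m$ vectors $|z\rangle$ with the largest $s_z$. For each of them, the pair $(z(X),B)$ equals $(z,z)$ with probability at least $t/m$. Data processing and the inequality of arithmetic and geometric means give
$$I^\downarrow_\mu(X:B)\ge\min_{u,v}\frac1{\mu-1}\log\sum_{z}\Big(\frac tm\Big)^\mu(u_zv_z)^{1-\mu}\ge\log m+\mu'\log t,$$
where the sum is over the $m$ chosen values. By monotonicity in the order, the resulting bound also holds at $\mu=\infty$.

With $\kappa=\max\{2,\mu'\}$, we obtain
$$2L-E\le2\log\frac dm+\mu'\log\frac1t\le\kappa\log\frac d{mt}\le\kappa\,(2L-r_{\rm CP}+\log h).$$
Since $E\ge L$, this rearranges to
$$r_{\rm CP}-E\le\Big(1-\frac1\kappa\Big)L+\log h=\frac L{\min\{\mu,2\}}+O(\log L).$$

*Lower bound for $\mu\ge2$.* Take $U=\mathbb 1_m\oplus\mathsf F_{d-m}$ with $m=\lfloor\sqrt d\rfloor$. Then $r_{\rm CP}=L+\log(m+1)\ge\frac32L$. In Corollary 3.2, let $a=b$ equal $1$ on the first block and $(d-m)^{-1/2}$ on the second. This gives
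$$E\le2\log\big(m+\sqrt{d-m}\big)\le L+2.$$

*Lower bound for $1<\mu<2$.* Let $d=2n$, $\theta=1/\mu'$ and $\varepsilon=n^{-\theta/2}$. Use (4.1) with $k=1$, $P=\varepsilon$ and $Q=\sqrt{1-\varepsilon^2}$. Then
$$r_{\rm CP}\ge2L+\log\varepsilon^2\ge L+L/\mu.$$
Theorem 3.3 with $K_1=\varepsilon\mathbb 1$ gives
$$E\le2L+\frac2\theta\log(2\varepsilon)=L+1+2\mu'.$$
Other dimensions are handled as in (i), since appending a block does not decrease $r_{\rm CP}$. ∎

## 5 Discussion

### 5.1 Immediate observations

**Finite orders help in the von Neumann case.** At $\mu=1$ every $r_\delta$ is valid, so one may use $\inf_\delta r_\delta$. For qubit bases with overlaps $0.9$ and $0.1$,
$$r_2=2+\tfrac23\log0.82\approx1.81,\qquad r_\infty=r_{\rm CP}=r_{\rm H}=2+\log0.9\approx1.85.$$

**The $\log\log d$ term is necessary for $T_1$.** Put $y=\frac1d\sum_x\max_zc_{xz}$. Fano's inequality gives $J_1\ge yL-1$, so
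$$r_{\rm CP}-T_1\le L+\log y-yL+1\le L-\log L+1.$$
Together with Theorem 4.3(i), the least excess of an overlap bound for $T_1$ is $\log d-\Theta(\log\log d)$.

**The relation of [5] is stable in operator norm.** Suppose that $\|U-V\|_\infty\le\varepsilon$, where $V$ is a unitary with largest overlap $c_V\le\frac14$. Theorem 3.3 with $K_2=V$ and $\theta=2/\log(1/c_V)$ gives
$$q(U)\ge(1-3\varepsilon)\log(1/c_V).$$
This holds even when $U$ itself has overlaps of order $\varepsilon^2$.

### 5.2 Advantages and drawbacks

For $1<\delta<\infty$ the constant $r_\delta$ comes from a convex minimisation over two probability vectors. It needs only the overlaps, which can be estimated by preparing one basis and measuring the other.

Theorem 4.3 concerns the worst case over bases. For $\mu<\infty$ it does not give the best constant for each individual overlap matrix. It places no limit on phase-dependent bounds, and we do not claim that $r_\delta$ improves on the majorisation bound of [8] for every pair of bases.

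### 5.3 Future work

We have treated two orthonormal bases and the doubly minimised mutual information. The corresponding limits for POVMs, and for mutual informations with a fixed marginal, are not addressed here. It would also be useful to know whether an efficiently computable bound that uses the phases can approximate $T_1(U)$ to within $o(\log d)$ for every $U$.

## Appendix A: An ancillary result

**Lemma A.1.** *Let $\|G\|_2=1$ and $1\le p\le2$. Let $P$ and $Q$ be positive semi-definite, with supports containing the ranges of $G$ and $G^\dagger$ respectively. Then*
$$\log\|PGQ\|_p\ge\mathrm{tr}(GG^\dagger\log P)+\mathrm{tr}(G^\dagger G\log Q)+\Big(\frac1p-\frac12\Big)H(GG^\dagger).$$

*Proof.* Adding to $P$ and $Q$ the projections onto their kernels changes neither side, so assume that they are positive definite. Put
$$f(s)=\log\|P^sGQ^s\|_{p(s)},\qquad\frac1{p(s)}=\frac{1-s}2+\frac sp.$$
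Then $f(0)=0$. Theorem 1.2, applied to $P^wGQ^w$, gives $f(s)\le sf(1)$. So $f(1)$ is at least the derivative of $f$ at zero.

The function $(Y,r)\mapsto\mathrm{tr}|Y|^r$ is continuously differentiable for $r>1$. In the derivative of $f$ at zero, varying the matrix contributes the two traces. Varying the exponent, which has derivative $-4(\frac1p-\frac12)$, contributes the entropy term. ∎
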